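\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Sweep}{\textsc{Sweep}}

\title{Near-linear Time Estimation and Maximization\\ for Continuous-time Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous-time influence models, edges have independent random lengths and
the utility of a seed to a node decays with their distance. Sketching
algorithms process a list of simulations of such a model in near-linear time.
However, $\Omega(n)$ simulations may be needed, so a guarantee for the model
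itself costs order $mn$ time on a graph with $n$ nodes and $m$ edges.

We remove the factor $n$ for all length distributions with nondecreasing hazard
rate, including the exponential and Rayleigh distributions. In time near-linear
in the size of the model, we estimate the influence of every node, for all
decay functions at once, with relative error $\epsilon$. In near-linear time we
also obtain the ratio $1-1/e-\epsilon$ for influence maximization, both with
arbitrary seed costs and with ordered weighted aggregation under a partition
matroid constraint.
\end{abstract}

\section{Introduction}

Influence maximization asks for a small set $S$ of seed nodes that serves the
rest of a network well \cite{KKT}. The objective $\Inf(S)$ is monotone and
submodular. Greedy selection therefore attains the ratio $1-1/e$ \cite{NWF},
and doing better is NP-hard already for coverage \cite{Feige}. On large graphs,
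the question is how fast this ratio can be reached.

Cohen \cite{Cohen16} describes a broad family of such objectives by a
\emph{utility} $u_{ij}$ of item $i$ to element $j$, derived from the graph, and
an \emph{aggregation} $F$ that combines the utilities of the seeds. With
distance-based utility, $u_{ij}=\alpha(d_{ij})$ for a nonincreasing decay
function $\alpha$. In the \emph{continuous-time} model \cite{GBS,DSGZ}, edge
lengths are independent random transmission times, and
\begin{equation}\label{inf:eq}
\Inf(S)=\sum_j \E\, F\bigl(\{\alpha(d_{ij}) \mid i\in S\}\bigr).
\end{equation}

Sketching algorithms replace this expectation by an average over simulations.
Size-estimation sketches \cite{Cohen97} then give the influences of all nodes
\cite{DSGZ}, and seeds can be selected in time near-linear in the total size of
the simulations \cite{CDPW,Cohen16,SHEN}. The number of simulations is the
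bottleneck. Suppose a node has one outgoing edge, which is short with
probability $1/n$ and leads to a hub that quickly reaches half the graph. This
edge supplies a constant fraction of the node's influence, and $o(n)$
simulations are unlikely to show it. To our knowledge, the best published bound
for estimating all influences with small relative error is $\tO(mn)$.

Reverse sampling selects $k$ seeds in $\tO(mk)$ time \cite{BBCL,TSX}.
Seddighin \cite{Sed} and Zhang \cite{Zhang} recently removed the factor $k$ for
the Independent Cascade model with a cardinality budget. Both cut reverse
searches short. For example, Zhang reserves a few random seeds and stops a
search when it meets one. This requires that any node can be seeded at unit
cost and that one seed satisfies an element. It does not estimate individual
influences, and it does not apply when the hubs are expensive or ineligible.
Costs and matroid constraints in continuous time have been handled by
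simulation \cite{Du17}.

\subsection*{Contribution and outline}

We give near-linear time algorithms for \eqref{inf:eq} itself. We assume that
each length distribution has a \emph{nondecreasing hazard rate}. Examples are
deterministic, exponential, Rayleigh and uniform lengths, and Weibull and gamma
lengths with shape at least $1$. The graph is an arbitrary directed graph, and
each edge may have its own distribution.

Time is measured on a grid with horizon $T$. The dependence on $T$ is
polylogarithmic, so the grid can be fine enough for continuous distributions
(Section~\ref{model:sec}). The notation $\tO$ hides factors polynomial in
$1/\epsilon$ and in the logarithms of $m$, $T$ and the parameters $1/\delta$
and $c_{\max}$ below.

\begin{thm}\label{est:thm}
In time $\tO(m)$ we can compute for each node $i$ a step function $\hat N_i$
such that, with probability at least $1-\delta$,
\[
\hat N_i(s)\in(1\pm\epsilon)\,\E\,|\{j \mid d_{ij}\le s\}|
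\qquad\text{for all $i$ and all $0\le s\le T$.}
\]
\end{thm}

Since $\Inf(\{i\})$ is a nonnegative combination of these expectations, the
same output estimates all single-node influences for every decay function.

\begin{thm}\label{max:thm}
\begin{enumerate}
\item[(a)] Let $F=\max$, and let any set of candidate nodes be given, with
costs $c_i\in[1,c_{\max}]$. In time $\tO(m)$ we can order the candidates so
that, with probability at least $1-\epsilon$, every prefix $S$ satisfies
$\Inf(S)\ge(1-1/e-\epsilon)\Inf(O)$ for all sets $O$ of candidates with
$c(O)\le c(S)$.
\item[(b)] Let $F$ be any ordered weighted sum with nonincreasing weights, and
let a matroid on the nodes be given. We can compute a random independent set
$S$ with $\E\Inf(S)\ge(1-1/e-\epsilon)\Inf(O)$ for all independent $O$. This
takes $\tO(m)$ time, $\tO(n)$ independence queries, and one rounding of an
average of $O(1/\epsilon)$ independent sets. For a partition matroid the total
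time is $\tO(m)$.
\end{enumerate}
\end{thm}

Part (b) includes the three example aggregations of \cite{Cohen16}: the
maximum, the top-$\ell$ sum and the harmonically weighted top-$\ell$ sum. The
running time has no factor of $\ell$.

In Section~\ref{temporal:sec} we replace the random lengths by independent coins
on a space-time graph. For exponential lengths this is the classical graphical
representation \cite{Harris}.

In Section~\ref{est:sec} we explore the space-time graph by a search that is
duplicated whenever it enters a rarely reached region. Such splitting is the
RESTART method of rare-event simulation \cite{VA}. The closest work with
worst-case guarantees is that of Feng, Fu and Guo \cite{FFG}, who restart
searches from saved states to approximate two-terminal reliability in
$\tO(mn)$ time. Distances bring a further difficulty. A split search leaves
Dijkstra order, so it may improve the same node many times. We control this by
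varying the splitting boundary with a binary counter.

In Section~\ref{marg:sec} we turn to marginal influence. We simulate the current
seeds a few times and apply the estimator to what they leave uncovered. This can
badly underestimate individual marginal influences, but we prove that the missed
contributions are dispensable. Section~\ref{greedy:sec} gives the greedy
algorithms.

Our proofs do not cover decreasing hazard rates, or edges that are absent with
some probability and short otherwise. The exponents hidden in
Theorem~\ref{max:thm} are large, and we have not optimized them.

\section{Influence functions}\label{model:sec}

The graph has $n\ge2$ nodes and $m\ge n$ edges. The lengths $L_e$ are
independent positive integers. The \emph{hazard}
\[
h_e(k)=-\ln\Pr[L_e>k\mid L_e\ge k]\in[0,\infty]
\]
is nondecreasing in $k$. It is $0$ for $k\le0$, and we set it to $\infty$
beyond the support. The decay function is nonincreasing, with $\alpha(0)=1$ and
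$\alpha(s)=0$ for $s>T$. Arithmetic, logarithms, uniform random draws, and
evaluations of $\alpha(s)$ and $\Pr[L_e>k]$ have unit cost.

The aggregation is $F(U)=\sum_r\omega_r U_{(r)}$, where $U_{(r)}$ is the $r$th
largest value in $U$ (or $0$ if $r>|U|$), and
$1=\omega_1\ge\dots\ge\omega_n\ge\omega_{n+1}=0$. Changing one utility changes
$F$ by at most the same amount. Each seed has utility $1$ to itself, so
$\Inf(S)\ge|S|$.

\subsection{Continuous lengths}

If a continuous length $L$ has nondecreasing hazard rate, then $-\ln\Pr[L>s]$
is convex, so $\lceil L/\iota\rceil$ satisfies our assumption for every grid
step $\iota$. Rounding increases each distance by at most $n\iota$.

Suppose that all densities are at most $b$, and let $i\ne j$. The length of an
edge $(v,j)$ is independent of the distance from $i$ to $v$ in the graph without
$j$. By a union bound over the last edge, $d_{ij}$ falls in a given interval of
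length $n\iota$ with probability at most $mbn\iota$. Each expected utility thus
changes by at most $mbn\iota$. With $\iota=\epsilon/(mn^2b)$, all influences
are preserved within a factor of $1\pm\epsilon$.

\subsection{Layers}

A \emph{layer} with cap $\ell$ and horizon $T'$ is the set function
\[
\sum_j\E\min\{\ell,|S\cap Y_j|\},\qquad Y_j=\{i\mid d_{ij}\le T'\}.
\]

\begin{lemma}\label{layers:lem}
For $0<\eta\le1/10$ we can compute a convex combination $f=\sum_{t=1}^M w_tf_t$
of $M=O(\eta^{-2}\log^2(n/\eta))$ layers with
$(1-3\eta)\Inf\le f\le\Inf$. If $F=\max$, all caps are $1$.
\end{lemma}
\begin{proof}
$\Inf$ is the convex combination of all layers in which cap $\ell$ and horizon
$s$ have weight $(\omega_\ell-\omega_{\ell+1})(\alpha(s)-\alpha(s+1))$. Round
$\alpha$ down to powers of $1+\eta$, and to $0$ below $\eta/n$, finding the
breakpoints by binary search. Round each cap down to the form
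$\lceil(1+\eta)^k\rceil$. We lose two factors of $1+\eta$ and an additive
$\eta|S|\le\eta\Inf(S)$.
\end{proof}

\section{Temporal networks}\label{temporal:sec}

A \emph{temporal network} assigns to each node $v$ an interval $I_v$ of integer
times. Its vertices are the \emph{points} $(v,s)$ with $s\in I_v$. It has two
kinds of edges, each present when both of its endpoints exist:
\begin{itemize}
\item a waiting edge from $(v,s)$ to $(v,s+1)$, which is always open;
\item for each graph edge $e=(v,u)$ and $k\ge1$, an \emph{arrow} from $(v,s)$ to
$(u,s+k)$. It is open with probability $1-\exp(h_e(k-1)-h_e(k))$, or with
probability $1$ if $h_e(k)=\infty$.
\end{itemize}
Arrows are independent. The hazard assumption is exactly what makes their
probabilities nonnegative. We write $y\to z$ if there is an open path from $y$
to $z$, possibly empty, and $U\to z$ if $y\to z$ for some $y\in U$. Reversing
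all edges and the direction of time gives another temporal network.

\begin{lemma}\label{rep:lem}
Let all intervals be $[0,T']$. For a set $S$ of nodes, the first times at which
the nodes are reached from $S\times\{0\}$ have the joint law of their distances
from $S$, with values above $T'$ replaced by $\infty$. For each $j$, the set
$\{i\mid(i,0)\to(j,T')\}$ has the law of $Y_j$.
\end{lemma}
\begin{proof}
Condition on all first arrival times $a_v$ that are less than $s$. In both
models the remaining nodes are reached at time $s$ independently, and node $u$
is missed with probability $\prod\exp(-h_e(s-a_v))$, where the product is over
edges $e=(v,u)$ with $a_v<s$. With random lengths, this holds because all we
know about such an edge is $L_e\ge s-a_v$. In the temporal network, the arrows
into time $s$ are independent of the past, and their exponents telescope over
$k=1,\dots,s-a_v$. The second claim is the first applied to the reversed graph.
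\end{proof}

We never build the network. A \emph{bundle} is the set of arrows of one graph
edge $e$ with tail times in $[s_1,s_2]$ and head times in $[s_3,s_4]$. The
probability that it has no open arrow with head time at most $s$ is
\[
\exp\Bigl(-\sum_{s'=s_3}^{s}\bigl(h_e(s'-s_1)-h_e(s'-s_2-1)\bigr)\Bigr).
\]
This is $0$ if $h_e(s-s_1)=\infty$, and otherwise it is determined by four
values of $\Pr[L_e>k]$. So we can sample the earliest open head of a bundle by
binary search. Because of the waiting edges, only the earliest one matters.

Fix a source point $o$ and let $\pi(y)=\Pr[o\to y]$.

\begin{lemma}\label{glue:lem}
If $\pi(y)\ge\theta$ for all $y\in U$, then $\Pr[U\to z]\le\pi(z)/\theta$ for
every point $z$.
\end{lemma}
\begin{proof}
Order the points by time, breaking ties in a fixed way. Let $E_y$ be the event
that $y$ is the last point of $U$ that reaches $z$. It depends only on edges
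whose tails are no earlier than $y$ in time. The event $o\to y$ depends only on
the other edges. The $E_y$ are disjoint, so
$\pi(z)\ge\sum_{y\in U}\Pr[E_y]\pi(y)\ge\theta\Pr[U\to z]$.
\end{proof}

This is the acyclic case of an inequality studied by Kozma and Nitzan
\cite{KN}, who note that it fails for general directed graphs.

\section{Influence estimation}\label{est:sec}

Consider a temporal network with fewer than $\bar n$ points, over a graph with
at most $m$ nodes and edges. We prove the following.

\begin{thm}\label{points:thm}
For any integer $R\ge0$, in time
$m\epsilon^{-2}\poly(R,\log\bar n)\log(2/\delta)$ we can compute a function
$\hat\pi$, given as a step function of time for each node, such that with
probability at least $1-\delta$,
\[
|\hat\pi(y)-\pi(y)|\le\epsilon\max\{\pi(y),2^{-R}\}\qquad\text{for all points }y.
\]
\end{thm}

\subsection{Split search}

Let $Q=\lceil\log_2\bar n\rceil+1$ and $\lambda^*(y)=Q\log_2(1/\pi(y))$. For now
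assume that we are given \emph{depths} $\lambda(y)\in\{0,\dots,RQ\}$ that are
nonincreasing in time at each node and satisfy
\begin{equation}\label{depth:eq}
\bigl|\lambda(y)-\min\{\lambda^*(y),RQ\}\bigr|<1 .
\end{equation}
Deep points are thus the rarely reached ones. The points of one node with a
given depth form an interval, which we call a \emph{segment}.

Let $U_r$ be the set of points of depth less than $(r+1)Q$. By \eqref{depth:eq},
\begin{equation}\label{bounds:eq}
\pi(y)\le 2\cdot2^{-\lambda(y)/Q}\ \text{ for all }y,
\qquad
\pi(y)\ge2^{-r-1}\ \text{ for }y\in U_r,\ r<R .
\end{equation}

The search \emph{marks} the points it reaches. Marking a point also marks all
later points of the same node. A marked point is \emph{pending} until it is
\emph{scanned}. The \emph{state} consists of the marks, the scanned points, and
the number of scans at each level. The search also accumulates credits $W(y)$,
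which are not part of the state. Let $\nu(j)$ be the largest integer such that
$2^{\nu(j)}$ divides $j$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
$\Search(r,A)$, for a level $r\le R$ and a set $A$ of arrows:
\begin{enumerate}\itemsep0pt
\item Let $j$ be one plus the number of scans at levels below $r$. Set the
\emph{floor} $\phi=rQ-\nu(j)$.
\item Toss fresh coins for the arrows of $A$ with heads in $U_r$, and mark the
heads of the open ones. Let $A'$ be the other arrows of $A$.
\item If $r<R$, run $\Search(r+1,A')$ (the \emph{trial}), restore the state, and
run $\Search(r+1,A')$ again with independent coins (its \emph{twin}).
\item If no pending point has depth at least $\phi$, return.
\item Take the earliest pending point of depth at least $\phi$, and scan all
pending points of its segment. This counts as one scan at level $r$. Add
$2^{-r}$ to $W(y)$ for each of these points $y$. Let $A$ be the arrows leaving
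them, and go to step 2.
\end{enumerate}
\end{minipage}}
\medskip

A \emph{run} marks $o$ and calls $\Search(0,\emptyset)$. The \emph{plain search}
is the same procedure with the trials left out. It tosses each arrow at most
once, and it scans exactly the points reachable from $o$, once each. In
particular $j\le\bar n$, so every level-$r$ floor lies in $((r-1)Q,rQ]$.

The plain search begins with one call at every level. After that, each scan at
a level below $r$ starts exactly one call at level $r$. Hence the level-$r$
calls of the plain search use the values $j=1,2,3,\dots$ in order.

\begin{lemma}\label{struct:lem}
\begin{enumerate}\itemsep0pt
\item[(a)] While a level-$r$ call executes its own steps, all pending points
and all tails of arrows in $A$ lie in $U_r$.
\item[(b)] When a call returns, all arrows leaving scanned points have been
tossed.
\item[(c)] A call scans each segment at most once in its own steps.
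\end{enumerate}
\end{lemma}
\begin{proof}
Claim (a) holds at the start of a run, since $\lambda(o)=0$, and a new call
inherits it from its parent. Step 2 marks only points of $U_r$. A child returns
only when all pending points have depth below its floor, which is at most
$(r+1)Q$. Step 5 scans only pending points.

For (b), every call tosses part of $A$ and passes the rest to its child. At
level $R$ nothing is left to pass.

For (c), suppose that the call scans a segment starting from time $s$.
Descendant calls have floors greater than $\phi$. So a point scanned later in
this call is either pending now with depth at least $\phi$, or is marked through
an arrow leaving a point scanned from now on. By induction all such points have
time at least $s$. But the points of this segment from time $s$ on are already
scanned.
\end{proof}

\begin{lemma}\label{double:lem}
Consider a moment when a level-$r$ call executes its own steps, other than
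between a trial and its twin. Fix $r'\ge r$ and a set of points. The expected
number of level-$r'$ scans that meet this set during the rest of the call is
$2^{r'-r}$ times the corresponding expectation for the plain search from the
same state.
\end{lemma}
\begin{proof}
Trials do not change the state, so the states of the call evolve as in the
plain search. This proves the case $r=r'$. For $r<r'$, each child call of the
plain search is replaced by two identically distributed calls. Apply downward
induction on $r$.
\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{var:lem}
At the end of a run, $\E W(z)=\pi(z)$ and
$\E W(z)^2\le(4R+2)\max\{\pi(z),2^{-R}\}^2$ for every point $z$.
\end{lemma}
\begin{proof}
The mean follows from Lemma~\ref{double:lem}, because the plain search scans $z$
with probability $\pi(z)$.

Consider a moment when a call of level $r<R$ executes its own steps. If the
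plain search scans $z$ in the rest of this call, then $z$ is reached, using only
future coins, from a point that is now pending or from a tail of $A$. These lie
in $U_r$. By Lemma~\ref{glue:lem} and \eqref{bounds:eq}, this has probability at
most $2^{r+1}\pi(z)$. By Lemma~\ref{double:lem}, the expected credit that $z$
receives in the rest of the call is at most
\begin{equation}\label{future:eq}
2^{-r}\cdot2^{r+1}\pi(z)=2\pi(z).
\end{equation}
The bound also holds between a trial and its twin, since the state is then the
one from before the trial.

The credit that $z$ receives in a call is a sum of terms, one for each own scan
and each child, in chronological order. Its square is the sum of the squared
terms plus twice the sum of each term times all later terms. Expand $W(z)^2$
recursively in this way.

The calls of one level have total expected credit at most $\pi(z)$. By
\eqref{future:eq}, their cross terms contribute at most $4\pi(z)^2$ in
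expectation when $r<R$. Calls of level $R$ have no cross terms. What remains is
the sum of $4^{-r}$ over all scans of $z$. A scan of $z$ at level $r<R$ has
$z\in U_r$, so $2^{-r}\le2\pi(z)$. Hence the expectation of this sum is at most
$\pi(z)\max\{2\pi(z),2^{-R}\}$.
\end{proof}

\subsection{Computation}

With a fixed floor, many successive calls could each improve the same node
slightly. The term $\nu(j)$ prevents this. Every fourth call that can scan a
segment also clears all pending points of nearby depths, and after that there is
a noticeable chance that the segment is never reached again.

\begin{lemma}\label{scans:lem}
In a run, each segment is scanned at most $64Q$ times in expectation.
\end{lemma}
\begin{proof}
Let the segment have depth $d$ and last point $z$. Fix a level $r$, put
$a=\max\{0,rQ-d\}$, and consider the plain search. The $j$th call of level $r$
can scan the segment only if its floor is at most $d$, that is, only if $2^a$
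divides $j$. Divide the calls into \emph{epochs} of $2^{a+2}$ consecutive calls.
By Lemma~\ref{struct:lem}(c), an epoch has at most four level-$r$ scans of the
segment.

The last call of a complete epoch has floor at most $d-2$. When it returns,
every pending point $y$ has depth at most $d-3$. By \eqref{depth:eq},
$\lambda^*(y)<d-2$ and $\lambda^*(z)>d-1$, so $\pi(z)\le2^{-1/Q}\pi(y)$. By
Lemma~\ref{struct:lem}(b), another scan of the segment requires a path from a
pending point to $z$ that uses only future coins. By Lemma~\ref{glue:lem}, this
has conditional probability at most $2^{-1/Q}$.

The segment is scanned at all with probability at most $\pi(z)$. So the expected
number of epochs that scan it is at most $\pi(z)/(1-2^{-1/Q})\le2Q\pi(z)$. By
Lemma~\ref{double:lem}, a run scans it at level $r$ at most $8Q\,2^r\pi(z)$
times in expectation. Such a scan needs $(r-1)Q<d<(r+1)Q$. At most two levels
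qualify, and for them $2^r\pi(z)\le4$ by \eqref{bounds:eq}.
\end{proof}

\begin{lemma}\label{time:lem}
A run can be carried out in expected time $m\poly(R,\log\bar n)$.
\end{lemma}
\begin{proof}
The pending points of a segment form an interval. We keep these intervals in one
search tree for each depth, record credits as weighted intervals, and restore
states from an undo log. Each mark or lookup takes $\poly(R,\log\bar n)$ time.
A node has at most $RQ+1$ segments, so by Lemma~\ref{scans:lem} it is scanned
$O((R+1)Q^2)$ times in expectation.

It remains to avoid the many calls that do nothing. After a scan at level $r$,
split the arrows of each outgoing edge $(v,u)$ into a bundle with heads in $U_r$
and, for each $r'>r$, a bundle with heads in $U_{r'}\setminus U_{r'-1}$. The
first bundle is tossed once. The bundle for $r'$ is tossed in $2^{r'-r}$ calls,
which are indexed by their sequences of trial or twin choices.

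Let $z$ be the last head in the bundle for $r'$. A toss \emph{succeeds}, meaning
that some arrow is open, with probability at most
\[
\Pr[U_r\to z]\le2^{r+1}\pi(z)\le4\cdot2^{r-r'}.
\]
So at most four of these tosses succeed in expectation. The coins do not depend
on the state. We can therefore draw the indices of the successful tosses in
advance, using geometric skips, and store them in a trie.

The two children made right after the scan are always executed. Consider a
deeper call that receives arrows from this scan. Suppose that none of these
arrows is open in that call, in its descendants, or in its parent. By
Lemma~\ref{struct:lem}(a), applied to its grandparent, it starts with no pending
point at or beyond its floor. It then marks and scans nothing, so we skip it.
Each successful toss accounts for $O(R)$ of the remaining calls. A scan of $v$
thus costs $(1+\operatorname{outdeg}(v))\poly(R,\log\bar n)$ in expectation.
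\end{proof}

\subsection{Computing the depths}

\begin{proof}[Proof of Theorem~\ref{points:thm}]
Suppose first that depths satisfying \eqref{depth:eq} are given. Average $W$
over a batch of $\lceil10(4R+2)/\epsilon^2\rceil$ runs, and abort the batch,
with output $0$, if it takes ten times its expected time bound. By the
inequalities of Chebyshev and Markov, the result has the required accuracy at a
given point with probability at least $4/5$. The pointwise median of
$O(\log(\bar n/\delta))$ batches is accurate at all points with probability
$1-\delta$. We replace it by its running maximum at each node. This preserves
the error bound, since $\pi$ is nondecreasing in time. All of these operations
take near-linear time in the number of recorded intervals.

We obtain the depths by induction on $R$. For $R=0$, take $\lambda=0$. Given
depths for $R$, compute $\hat\pi$ with accuracy $1/(8Q)$. Then
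$\max\{\hat\pi,2^{-R-1}\}$ is within a factor $1\pm1/(4Q)$ of
$\max\{\pi,2^{-R-1}\}$. Hence $-Q\log_2\max\{\hat\pi,2^{-R-1}\}$ differs from
$\min\{\lambda^*,(R+1)Q\}$ by less than $1/2$. Rounding it to the nearest
integer gives depths for $R+1$. We allow each stage a failure probability of
$\delta/(R+1)$, where $R$ is the final value.
\end{proof}

\begin{corollary}\label{count:cor}
In a temporal network with intervals in $[0,T]$, let $N(y)$ be the number of
points at time $T$ that $y$ reaches. For $0<\theta\le1$, in time
$m\epsilon^{-2}\poly\log(nT/(\epsilon\theta\delta))$ and with probability at
least $1-\delta$, we can estimate every $\E N(y)$ within
$\epsilon\max\{\E N(y),\theta\}$.
\end{corollary}
\begin{proof}
Reverse the network, so that time $T$ becomes time $0$. Add a node with a single
point $o$ at time $-1$, and join it to every node by an edge of constant hazard
$-\ln(1-\rho)$, where $\rho=\epsilon/(2n)$. This gives one arrow of probability
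$\rho$ from $o$ to each point at time $0$. Then $\pi(y)=\E[1-(1-\rho)^{N(y)}]$,
which lies between $(1-\epsilon/2)\rho\,\E N(y)$ and $\rho\,\E N(y)$. Apply
Theorem~\ref{points:thm} with accuracy $\epsilon/2$ and $2^{-R}\le\rho\theta$,
and divide by $\rho$.
\end{proof}

Theorem~\ref{est:thm} follows by taking all intervals to be $[0,T]$ and
$\theta=1$. By Lemma~\ref{rep:lem},
$\E N((i,T-s))=\E|\{j\mid d_{ij}\le s\}|\ge1$.

\section{Marginal influence}\label{marg:sec}

Fix $\eta$ and the layers of Lemma~\ref{layers:lem}, with weights $w_t$, caps
$\ell_t$ and horizons $T_t$. Each layer has a temporal network with intervals
$[0,T_t]$. Write $Y_{jt}=\{i\mid(i,0)\to(j,T_t)\}$. By Lemma~\ref{rep:lem}, we
may use these sets in the definition of the layer. For a vector
$x\in[0,\infty]^n$, define the potential
\[
\Phi(x)=\sum_t w_t\ell_t\sum_j\E\bigl[1-e^{-x(Y_{jt})/\ell_t}\bigr],
\qquad x(Y)=\sum_{i\in Y}x_i .
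\]

In layer $t$, add a source $o$ with an edge to each $(i,0)$ that is open with
probability $1-e^{-x_i/\ell_t}$. Let $Z_t$ be the set of points reached from
$o$. The expectation in the definition of $\Phi$ equals $\Pr[(j,T_t)\in Z_t]$.

Let $X_{it}$ be the expected number of points at time $T_t$ that $(i,0)$ reaches
in a fresh copy of the network with $Z_t$ deleted. It is $0$ if $(i,0)\in Z_t$.
It is a nonincreasing function of $Z_t$, and is at most $n$. Conditioning on
$Z_t$ does not affect the edges with tails outside $Z_t$, and an open path to a
point outside $Z_t$ avoids $Z_t$. Therefore
\begin{equation}\label{X:eq}
X_{it}=\sum_j\Pr\bigl[i\in Y_{jt},\ (j,T_t)\notin Z_t\ \big|\ Z_t\bigr].
\end{equation}

The mean of $X_{it}$ may be dominated by rare values of $Z_t$. We work instead
with the \emph{truncated gain}
\[
g_i(x,\theta)=\sum_t\E\min\{w_tX_{it},K\theta\},
\]
where $K=\poly(\log n,1/\eta)$ is fixed below. It has two immediate properties.
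\begin{enumerate}\itemsep0pt
\item[(G1)] $g_i(x,\theta)$ is nonincreasing in $x$, and is at most $n$.
\item[(G2)] Raising $x_i$ by $\Delta\in(0,\infty]$ raises $\Phi$ by
$\sum_tw_t\ell_t(1-e^{-\Delta/\ell_t})\E X_{it}\ge(1-e^{-\Delta})\,g_i(x,\theta)$.
\end{enumerate}
We now show that truncated gains also satisfy the inequality on which greedy
analysis rests.

\subsection{Truncation correctness}

The \emph{cluster} of a vertex $o$ is the set of edges on open paths that start
at $o$. We use the following theorem of van den Berg, H\"aggstr\"om and Kahn
\cite[Theorem 3.2]{BHK}.
\begin{quote}
(BHK) In a directed graph with independent edges, conditioned on $o\not\to z$,
any two increasing functions of the cluster of $o$ have nonnegative covariance.
\end{quote}
Call an event \emph{$o$-decreasing} if its indicator is a nonincreasing function
of the cluster of $o$. The next lemma says that, outside a small exceptional
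event, a rare $o$-decreasing event stays rare when we condition on $y\to z$ and
$o\not\to z$.

\begin{lemma}\label{decouple:lem}
Consider a finite acyclic graph with independent edges and vertices $o\ne z$.
Let $D$ be the event $o\not\to z$, let $\zeta>0$, and put
$\gamma=(1+1/\zeta)^{12}$. There is an event $G$ with
$\Pr[D\setminus G]\le\zeta\Pr[\overline D]$ such that, for every vertex $y$ and
every $o$-decreasing event $B$,
\[
\Pr[D,\ G,\ B,\ y\to z]\le\gamma\Pr[B]\Pr[D,\ y\to z].
\]
\end{lemma}
\begin{proof}
Replacing edges by parallel copies, we may assume that each edge has probability
$1$ or at most $1/2$. Explore backwards from $z$: repeatedly reveal the first
unrevealed edge whose head is known to reach $z$. After $k$ steps, let
$u_k,a_k,b_k$ be the conditional probabilities of $D$, of $D\cap\{y\to z\}$ and
of $D\cap B$. Stop when $u_k=0$ or no such edge is left. At the end, $u$ and $a$
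are the indicators of their events.

Let $\xi_k=u_{k+1}/u_k$. Its conditional mean is $1$, and it lies in $[0,2]$
because opening an edge cannot increase $u$. Let $\sigma_k^2$ be its conditional
variance and put $\Gamma_k=\prod_{l<k}(1+\sigma_l^2)$. Let $\Gamma$ be the final
value and $G=\{\Gamma\le\gamma\}$. This event does not depend on $y$ or $B$.

\emph{The probability of $D\setminus G$.} On $[0,2]$ we have
$\sqrt\xi\le(1+\xi)/2-(\xi-1)^2/12$. Also
$(1-\sigma^2/12)(1+\sigma^2)^{1/12}\le1$. So $\sqrt{u_k}\,\Gamma_k^{1/12}$ is a
supermartingale, and
\[
\E\bigl[\one_D(\Gamma^{1/12}-1)\bigr]\le\sqrt{u_0}-u_0\le1-u_0=\Pr[\overline D].
\]
Outside $G$ we have $\Gamma^{1/12}-1>1/\zeta$, which gives the first claim.

\emph{The product bound.} We show that $a_kb_k/\Gamma_k$ is a supermartingale.
Consider a step that reveals an edge $e$ with tail $v$ and probability
$p\in(0,1)$; other steps change nothing. Drop the index $k$, and let
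superscripts $1$ and $0$ denote the new values when $e$ is open and closed. Put
$\rho=u^1/u^0\le1$. The conditional law of the edges is a product measure, so
(BHK) applies to it.

The head of $e$ is known to reach $z$. So both ``$e$ is open'' and ``$y\to z$''
are increasing functions of the cluster of $z$ in the reversed graph. By (BHK)
in that graph, $a^1\ge\rho a^0$.

Let $\Pr^0$ be the conditional law with $e$ closed. Opening $e$ preserves $D$
exactly when $o\not\to v$, and then the cluster of $o$ does not change. Thus
$u^1=\Pr^0[D,\,o\not\to v]$ and $b^1=\Pr^0[D,\,B,\,o\not\to v]$. By (BHK) for
$\Pr^0$, applied to two $o$-decreasing events, $\rho b^0\le b^1\le b^0$.

Let $\psi=(u^0-u^1)/u=(1-\rho)/(1-p+p\rho)$, so that $\sigma^2=p(1-p)\psi^2$.
Since $a\ge(1-p+p\rho)a^0$ and $a^0-a^1\le(1-\rho)a^0$, we have
$a^0-a^1\le\psi a$. In the same way, $0\le b^0-b^1\le\psi b$. The conditional
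expectation of the new product is therefore
\[
ab+p(1-p)(a^0-a^1)(b^0-b^1)\le ab\,(1+\sigma^2),
\]
as required. With $a,b$ now denoting the final values,
\[
\Pr[D,\ G,\ B,\ y\to z]=\E[ab\,\one_G]\le\gamma\,\E[ab/\Gamma]\le\gamma a_0b_0 .
\]
Finally, $b_0\le\Pr[B]$.
\end{proof}

We cannot simply sum this bound over many vertices $y$, since the exceptional
event would be counted once for each. The next proof avoids this by letting the
source seed a random sample of those vertices.

\begin{lemma}\label{rare:lem}
There is $\beta>0$, with $1/\beta=\poly(\log n,1/\eta)$, such that the following
holds in the setting of Lemma~\ref{decouple:lem}, when $o$ has no incoming
edges. Let $O$ be a set of at most $n$ vertices other than $o$, let $N$ be the
number of them that reach $z$, and let $\ell\ge1$. For $y\in O$, let $B_y$ be an
$o$-decreasing event of probability at most $\beta$. Then
\[
\E\Bigl[\one_D\sum_{y\in O,\ y\to z}\one_{B_y}\min\{1,\ell/N\}\Bigr]\le\eta\Lambda,
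\qquad\text{where }\Lambda=\E\min\{\ell,N\}+\ell\Pr[\overline D].
\]
\end{lemma}
\begin{proof}
Put $\kappa=\ln(6/\eta)$, $\zeta=\eta/(6\kappa(1+\ln n))$,
$\gamma=(1+1/\zeta)^{12}$ and $\beta=\eta/(6\gamma)$.

For $\mu\in(0,1/\ell]$, add an edge of probability $1-e^{-\mu}$ from $o$ to each
vertex of $O$. Let $D_\mu$ be the event $o\not\to z$ in the new graph. Given the
old edges, it has probability $\one_De^{-\mu N}$. The count $N$ is unchanged.
Each $B_y$ is still $o$-decreasing, because the old cluster is an increasing
function of the new one. Since
$\min\{1,\ell/N\}\le2\ell\int_0^{1/\ell}e^{-\mu N}d\mu$, the expectation in the
statement is at most
\begin{equation}\label{integral:eq}
2\ell\int_0^{1/\ell}\sum_{y\in O}\Pr[D_\mu,\ B_y,\ y\to z]\,d\mu .
\end{equation}

Apply Lemma~\ref{decouple:lem} to the new graph, obtaining an event $G_\mu$. We
have $\Pr[\overline{D_\mu}]\le\Pr[\overline D]+\E\min\{1,\mu N\}\le\Lambda/\ell$,
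so $\Pr[D_\mu\setminus G_\mu]\le\zeta\Lambda/\ell$. Split according to whether
$G_\mu$ holds and, if it does not, whether $\mu N\le\kappa$. The integrand in
\eqref{integral:eq} is at most
\[
\gamma\beta\,\E[Ne^{-\mu N}]
+\min\{n,\kappa/\mu\}\,\frac{\zeta\Lambda}{\ell}
+\E\bigl[Ne^{-\mu N}\one_{\mu N>\kappa}\bigr].
\]
These three terms contribute to \eqref{integral:eq} at most
\[
2\gamma\beta\,\E\bigl[\ell(1-e^{-N/\ell})\bigr],\qquad
2\zeta\kappa(1+\ln n)\Lambda,\qquad
2\ell e^{-\kappa}\Pr[N>\kappa\ell].
\]
Each of these is at most $\eta\Lambda/3$.
\end{proof}

We set $K=2/\beta$.

\begin{corollary}\label{greedy:cor}
Let $O$ be a set of items. If $\theta_i>0$ and
$g_i(x,\theta_i)\le(1+\eta)\theta_i$ for all $i\in O$, then
\[
\frac{1-\eta}{1+\eta}\,f(O)\le\Phi(x)+\sum_{i\in O}\theta_i .
\]
\end{corollary}
\begin{proof}
The event $B_{it}=\{w_tX_{it}>K\theta_i\}$ is $o$-decreasing, and it has
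probability at most $g_i(x,\theta_i)/(K\theta_i)\le\beta$. Fix $t$ and $j$. Let
$z=(j,T_t)$, $N=|O\cap Y_{jt}|$ and $D=\{z\notin Z_t\}$. On $D$, write
$\min\{\ell_t,N\}$ as the sum of $\min\{1,\ell_t/N\}$ over $i\in O\cap Y_{jt}$.
Lemma~\ref{rare:lem} bounds the terms for which $B_{it}$ holds, so
\[
(1-\eta)\,\E\min\{\ell_t,N\}\le(1+\eta)\,\ell_t\Pr[\overline D]
+\sum_{i\in O}\Pr\bigl[i\in Y_{jt},\ D,\ \overline{B_{it}}\bigr].
\]
Multiply by $w_t$ and sum over $j$ and $t$. By \eqref{X:eq}, item $i$
contributes
$\sum_t\E[w_tX_{it}\one_{\overline{B_{it}}}]\le g_i(x,\theta_i)\le(1+\eta)\theta_i$.
\end{proof}

\subsection{Testing all items at once}

A \emph{test} takes a vector $x$ and thresholds $\theta_i$, and accepts or
rejects each item. It is \emph{correct} if all accepted items have
$g_i(x,\theta_i)\ge(1-\eta)\theta_i$ and all rejected items have
$g_i(x,\theta_i)\le(1+\eta)\theta_i$.

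\begin{lemma}\label{test:lem}
Suppose that all $\theta_i\ge\theta_0$, where $0<\theta_0\le1$. A test that is
correct with probability at least $1-\delta$ can be performed in time
$m\poly(1/\eta,\log(nT/(\theta_0\delta)))$.
\end{lemma}
\begin{proof}
Draw $O(MK\eta^{-2}\log(n/\delta))$ independent samples of $(Z_1,\dots,Z_M)$.
By Lemma~\ref{rep:lem}, each $Z_t$ takes one run of Dijkstra's algorithm. The
statistic $\sum_t\min\{w_tX_{it},K\theta_i\}$ lies in $[0,MK\theta_i]$. By
Chernoff's bound, with probability $1-\delta/2$ its sample mean is within
$\frac\eta4\max\{g_i,\theta_i\}$ of $g_i=g_i(x,\theta_i)$ for all $i$.

Deleting $Z_t$ removes a suffix of each node's interval, so it leaves a temporal
network. Corollary~\ref{count:cor} then estimates all $X_{it}$, in all samples,
within $\frac\eta8\max\{X_{it},\theta_0\}$ with probability $1-\delta/2$. Since
$\sum_tw_t=1$, using these estimates changes a statistic of value $V$ by at most
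$\frac\eta8(V+\theta_i)$. The total error is at most
$0.6\,\eta\max\{g_i,\theta_i\}$. We accept $i$ when its estimate is at least
$\theta_i$.
\end{proof}

\section{Greedy maximization}\label{greedy:sec}

We can afford only polylogarithmically many tests. We therefore combine
decreasing thresholds \cite{BV} with the adaptive sequencing of Balkanski,
Rubinstein and Singer \cite{BRS}. For matroids we use these within the
continuous greedy method \cite{CCPV}.

We choose the failure probability of the tests so that all are correct with
probability at least $1-\eta$. We analyze the process in which any incorrect
answer is replaced by a correct one. It agrees with the algorithm with
probability at least $1-\eta$.

\subsection{One threshold}

We maintain a vector $x$ and a set $S$. An item is \emph{available} if it is not
in $S$ and may be added to $S$. Once unavailable, it stays unavailable as $S$
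grows. To \emph{select} an item $i$ is to add it to $S$ and raise $x_i$ by a
fixed step $\Delta$. Let $\textsc{Filter}(C)$ be the set of available items of
$C$ that are accepted by a new test, at the current $x$, with thresholds
$\theta c_i$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
$\Sweep(C,\theta)$, for a set $C$ of items whose costs are within a factor of $2$:
\begin{enumerate}\itemsep0pt
\item Set $C\gets\textsc{Filter}(C)$.
\item If $C$ is empty, return. Otherwise begin a new \emph{round}.
\item Let $k$ be the number of selections so far in this round. Select
$1+\lfloor\eta k\rfloor$ more items, one at a time, each uniformly among the
available items of $C$. Stop early if none is available.
\item Set $C'\gets\textsc{Filter}(C)$. If $|C'|>(1-\eta)|C|$, go to step 3.
Otherwise set $C\gets C'$ and go to step 2.
\end{enumerate}
\end{minipage}}
\medskip

There are $O(\eta^{-1}\log n)$ rounds with $O(\eta^{-1}\log n)$ tests each, and
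$O(n)$ availability checks for each test.

Call an item \emph{good} if currently $g_i(x,\theta c_i)\ge(1-\eta)\theta c_i$,
and \emph{bad} otherwise. A selection is \emph{safe} if, just before it, at
least a $1-\eta$ fraction of the available items of $C$ are good.

\begin{lemma}\label{sweep:lem}
\begin{enumerate}\itemsep0pt
\item[(a)] After $\Sweep(C,\theta)$, every item of the original $C$ that is
still available has $g_i(x,\theta c_i)\le(1+\eta)\theta c_i$.
\item[(b)] At every moment, unsafe selections make up at most a $2\eta$ fraction
of the cost selected so far.
\item[(c)] Given the past, a safe selection $i$ has
$\E[c_i\one_{i\text{ bad}}]\le2\eta\,\E[c_i]$.
\end{enumerate}
\end{lemma}
\begin{proof}
An available item leaves $C$ only when it is rejected, so (a) follows from (G1).

The first selection of a round is safe. Suppose that step 4 finds
$|C'|>(1-\eta)|C|$. By (G1), the items of $C'$ have been good and available
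throughout the round. So all selections of the round so far are safe, and so is
the next one. Only the last execution of step 3 in a round can therefore make
unsafe selections. It makes at most $\eta k$ of them, after $k$ safe ones. Costs
are within a factor of $2$, which gives (b). It also gives (c), since a safe
selection is bad with probability at most $\eta$.
\end{proof}

\subsection{A seed sequence with costs}

\begin{proof}[Proof of Theorem~\ref{max:thm}(a)]
All caps are $1$. We start from $x=0$ and use $\Delta=\infty$, so that
$\Phi(x)=f(S)$ and selected items have gain $0$. Group the candidates into cost
classes $[2^k,2^{k+1})$. For $\theta=n,\ n(1-\eta),\ n(1-\eta)^2,\dots$, run
\Sweep\ on each class. Stop after the first $\theta\le\eta/(nc_{\max})$, and
append the remaining candidates in any order.

We first bound the cost of bad selections. For an integer $a\ge0$, consider the
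selections that are made while $c(S)<2^a$ and from a class with $k\le a$. Their
total cost is at most $3\cdot2^a$. By Lemma~\ref{sweep:lem}(c) and Markov's
inequality, the safe but bad ones among them cost more than $\sqrt\eta\,2^a$
with probability at most $6\sqrt\eta$. A prefix of the selections with cost in
$(2^{a-1},2^a]$ consists only of such selections. Take a union bound over $a$
and use Lemma~\ref{sweep:lem}(b). With probability
$1-O(\sqrt\eta\log(nc_{\max}))$, good selections make up a $1-O(\sqrt\eta)$
fraction of the cost of every prefix of the selections.

Assume this event. Fix a nonempty set $O$ of candidates and put
$f^*=\frac{1-\eta}{1+\eta}f(O)$. During the sweeps at $\theta$,
Corollary~\ref{greedy:cor} applies with $\theta_i=\theta c_i/(1-\eta)$. For the
first threshold this follows from $g_i\le n$, and for later ones from
Lemma~\ref{sweep:lem}(a) and (G1). Hence
\[
\theta\ge(1-\eta)\,\frac{f^*-f(S)}{c(O)} .
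\]
By (G2), a good selection $i$ raises $f(S)$ by at least $(1-\eta)\theta c_i$. So
it multiplies $\max\{0,f^*-f(S)\}$ by at most $\exp(-(1-\eta)^2c_i/c(O))$. A
prefix $S$ of the selections with $c(S)\ge c(O)$ therefore has
$f(S)\ge(1-1/e-O(\sqrt\eta))f(O)$.

A longer prefix contains all the selections. For it, Corollary~\ref{greedy:cor}
at the last threshold gives $f(S)\ge f^*-\eta\ge(1-3\eta)f(O)$, since
$f(O)\ge1$.

Take $\eta$ to be a small constant times $(\epsilon/\log(nc_{\max}))^2$ and
apply Lemma~\ref{layers:lem}. There are $\tO(1)$ tests, and each takes $\tO(m)$
time by Lemma~\ref{test:lem}.
\end{proof}

\subsection{Matroid constraints}

\begin{proof}[Proof of Theorem~\ref{max:thm}(b)]
Let $1/\eta$ be an integer. We use unit costs and $\Delta=\eta$. Starting from
$x=0$, we run $1/\eta$ \emph{phases}. Each phase resets $S$ to $\emptyset$ and
keeps $x$. An item $i\notin S$ is available if $S\cup\{i\}$ is independent. The
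phase runs \Sweep\ on all items for $\theta=n,\ n(1-\eta),\dots$, and stops
after the first $\theta\le\eta/n$. In the end, $x$ is the average of the
indicator vectors of $1/\eta$ independent sets.

Fix a nonempty independent set $O$, and define $f^*$ as before. Consider one
phase. For $i\in S$, let $\theta(i)$ be the threshold at which $i$ was selected.
For $i\in O$, let $\theta_i$ be the last threshold after whose sweep $i$ was
still available, or $n/(1-\eta)$ if there is none. By
Lemma~\ref{sweep:lem}(a) and (G1), these $\theta_i$ satisfy the hypothesis of
Corollary~\ref{greedy:cor} at the end of the phase.

For each threshold $\theta$, the items of $O$ with $\theta_i\ge\theta/(1-\eta)$
are spanned by the set $S$ reached after the sweep at $\theta$. They are
independent, so there are at most $|\{i\in S\mid\theta(i)\ge\theta\}|$ of them.
The items of $O$ that stay available throughout contribute at most $\eta$ to
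$\sum\theta_i$. Hence, at the end of the phase,
\[
f^*-\Phi(x)\le\sum_{i\in O}\theta_i\le\eta+\frac1{1-\eta}\sum_{i\in S}\theta(i).
\]

By Lemma~\ref{sweep:lem}(b,c), good selections carry at least a $1-4\eta$
fraction of $\E\sum_{i\in S}\theta(i)$. By (G2), each raises $\Phi$ by at least
$(1-e^{-\eta})(1-\eta)\theta(i)$. Writing $\Phi_p$ for the expected potential
after phase $p$, we get
\[
\Phi_p-\Phi_{p-1}\ge\eta\,(1-O(\eta))\,(f^*-\eta-\Phi_p).
\]
After $1/\eta$ phases, $\E\Phi(x)\ge(1-1/e-O(\eta))f(O)$.

Let $S_x$ contain each item $i$ independently with probability $x_i$. For any
set $Y$ and cap $\ell$, the inequality
$\min\{\ell,k\}\ge\ell(1-(1-1/\ell)^k)$ gives
\[
\E\min\{\ell,|S_x\cap Y|\}\ge\ell\Bigl(1-\prod_{i\in Y}(1-x_i/\ell)\Bigr)
\ge\ell\bigl(1-e^{-x(Y)/\ell}\bigr).
\]
Thus $\E f(S_x)\ge\Phi(x)$.

Swap rounding \cite{CVZ} takes $x$, given as a convex combination of independent
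sets, and returns a random independent set $S$. It does not evaluate $f$, and
$\E f(S)\ge\E f(S_x)$ for every monotone submodular $f$. For a partition
matroid, randomized pipage rounding within each part \cite{CCPV} has the same
guarantee and takes linear time. Taking $\eta$ to be a small constant times
$\epsilon$ and applying Lemma~\ref{layers:lem} completes the proof.
\end{proof}

\end{document}
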